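# Limits of Delay-Independent Contact Stability for Interactive Lagrangian Systems Under Time-Invariant Lipschitz Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a teleoperator that tolerates arbitrary bounded time-varying delay in free motion can also be stable in contact with passive operators and environments. We consider finite-dimensional, time-invariant, locally Lipschitz controllers, with or without force sensors. Suppose that, without delay and from any state, an operator at either end can move the other robot and can return the whole state to a fixed compact set. We prove that some bounded delay and some passive terminations then make both robots deliver positive average power forever. Without force sensing, the velocities can be made unbounded. If the return condition is replaced by boundedness of the messages and ultimate boundedness of each untouched robot and its controller, the limit is exact: contact stability for all bounded delays with $\dot T\le\mu$ is achievable if and only if $\mu\le1$. Sufficiency is shown, for gravity-compensated manipulators, by a controller with one phase variable on the circle. The first impossibility result extends to large networks of identical robots on switching directed graphs, even without delay. In contrast, with gravity compensation, labels and a counter, a network is passive at all ports. Under bounded delays and uniform joint strong connectivity, it also achieves consensus, static torque balance and infinite manipulability.

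## I. Introduction

A teleoperator is built to be touched at both ends. An operator guides one robot, the other robot works on an environment, and neither the operator nor the environment is known to the designer. The accepted requirement is therefore stability with every passive termination [1]–[3]. Since the communication delay is often unknown as well, one would like a single controller to meet this requirement for all delays.

For constant delay, the scattering transformation does so [1], [2]. For time-varying delay, the familiar solutions use some further resource. The gains in [4], [5] depend on the delay rate, which is assumed to be less than one. The damping in [6] depends on a bound on the delay. The schemes in [7], [8] transmit accumulated energies, which grow without bound during operation, and those in [9], [10] exchange energy packets, each of which must be counted at most once. For wave variables it is known that repeated packets can generate energy and should be discarded [11], [12]. These results concern particular architectures, and they leave open whether a better nonlinear design could do without such resources.

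The work of Wang [13] makes this question concrete. It introduces infinite manipulability, which expresses that a torque of finite $\mathcal L_2$ norm can move the system arbitrarily far. It also gives a time-invariant dynamic feedback that synchronizes two uncertain robots under any bounded, piecewise uniformly continuous delay, with no rate condition and no time stamps. The design is extended to robots with closed architecture in [14]. For networks, [13] allows switching directed graphs and removes the balance condition common in passivity-based synchronization [15] (see [16] for a recent passivity analysis on directed graphs). The convergence results of [13] cover free motion and square-integrable external torques. They do not cover general passive terminations.

In this paper, we show that this gap cannot be closed by another controller of the same kind, and we identify what closes it.

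1. A finite-dimensional, time-invariant, locally Lipschitz teleoperator that can be operated and reset from both ends without delay is not contact stable for all bounded delays (Theorem 1). This includes the controller of [13] with known parameters or with parameter projection.
2. For operable teleoperators with bounded messages and ultimately bounded untouched motion, the failure already occurs under $\dot T\le1+\varepsilon$, for every $\varepsilon>0$ (Theorem 2). Under $\dot T\le1$, a gravity-compensated controller in the same class is passive (Theorem 3).
3. The obstruction of Theorem 1 also arises for sufficiently many identical robots on switching directed graphs with no delay (Theorem 4). Labels and a counter remove it for gravity-compensated robots (Theorem 5).

Several ideas come from distributed computing. Bounded message alphabets are known to limit reliable transmission over channels that reorder and duplicate [17], [18], while one alternating bit suffices when order is preserved [19]. Indistinguishability of anonymous processors goes back to [20]. Our controllers combine a synchronizer in the spirit of [21] with block coordinate descent [22]. What we add is a physical consequence of these information constraints: for continuous-state systems, the mere ability to move a remote robot can be converted into an unlimited supply of work at every port. To our knowledge, this consequence and the resulting exact rate threshold are new.

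## II. Preliminaries

### A. Equations of Motion of Lagrangian Systems

Robot $i$ obeys
$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+g_i(q_i)=\tau_i+f_i, \tag{1}$$
where $q_i\in\mathbb R^m$, the coefficients are smooth, $\tau_i$ is the control torque, and $f_i$ is a piecewise continuous external torque. We use the following properties of revolute manipulators [23].

*Property 1:* $M_i$ is symmetric and $m_0I\le M_i\le m_1I$ for constants $m_0,m_1>0$.

*Property 2:* $\dot M_i=C_i+C_i^T$.

*Property 3:* $\|C_i(q_i,\dot q_i)\|\le k_c|\dot q_i|$ for a constant $k_c$.

The work delivered by robot $i$ to its termination is
$$W_i(t)=-\int_0^t f_i^T\dot q_i\,ds .$$
As usual, the termination is *passive* if $W_i(t)\ge-E_i$ for some constant $E_i$ and all $t\ge0$.

### B. A Compactness Property of Control Systems

A *program* is a piecewise continuous input on a compact time interval. A property of a solution is *open* if, with the input fixed, it survives all sufficiently small uniform perturbations of the solution.

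*Lemma 1:* Consider a locally Lipschitz control system and a compact set $S$ of initial states. Suppose that for each point of $S$ there is a program under which the solution exists and has a given open property. Then $S$ is a finite union of compact sets, on each of which a single program has this effect. All the resulting solutions lie in one compact set.

*Proof:* By continuous dependence, the program for a point works on a closed neighborhood of that point in $S$. Finitely many such neighborhoods cover $S$. On each, the solution is continuous in time and in the initial state, so its range is compact. ∎

### C. Input-Output Properties of Anchored Robots

Both controllers constructed below have the form
$$\tau_i=g_i(q_i)-b\dot q_i-k(q_i-c_i),\qquad i=1,\dots,n, \tag{2}$$
with arbitrary $b,k>0$. We call $c_i$ the *anchor* of robot $i$. Symbols without an index denote stacked vectors, and $\bar q,\bar c$ denote averages over $i$. Define
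$$U=\frac k2\sum_i\big(|q_i-c_i|^2+|c_i-\bar c|^2\big),\qquad V=U+\frac12\sum_i\dot q_i^TM_i\dot q_i,$$
$$e_i=\frac{q_i+\bar c}{2}-c_i=-\frac1{2k}\nabla_{c_i}U .$$
We use two conditions on the motion of the anchors.

**(C1)** There is a nondecreasing function $D$ with $D(0)=0$ such that, with $B(t)=D(t)+b\int_0^t|\dot q|^2ds$,
$$V(t)+B(t)\le V(0)+\int_0^tf^T\dot q\,ds . \tag{3}$$

**(C2)** There are constants $\Delta,\kappa_0>0$, independent of $f$, such that on every window $I=[t,t+\Delta]$ with $t\ge0$,
$$\sup_{s,s'\in I}|c(s)-c(s')|\le\kappa_0\sqrt{D_I},\qquad \inf_I|e_i|\le\kappa_0\sqrt{D_I}\quad\text{for all } i .$$

Here $D_I$ and $B_I$ denote increments over $I$. Inequality (3) is passivity at all ports. It excludes finite escape time, and it bounds the $\mathcal L_2$-gain from $f$ to $\dot q$ by $1/b$.

*Lemma 2:* Consider (1) and (2) under (C1).

1. If the terminations are passive and $f$ is bounded, then $\dot q_i\in\mathcal L_2\cap\mathcal L_\infty$, $q_i-q_j\in\mathcal L_\infty$, and $\dot q_i\to0$.
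2. If, in addition, (C2) holds, then
$$\frac1\Delta\int_t^{t+\Delta}f_i\,ds-\frac k2\big(q_i(t)-\bar q(t)\big)\to0 . \tag{4}$$
3. Suppose that (C2) holds, that $f_\ell=-k(q_\ell-a(t))$ for one robot $\ell$ with $\dot a\in\mathcal L_2$, and that the other external torques vanish. Then $f_\ell\in\mathcal L_2$ and $q_i-a\to0$ for all $i$. If the system starts at rest with $q_i=c_i=a(0)$ for all $i$, then $\|f_\ell\|_2=O(\|\dot a\|_2)$ as $\|\dot a\|_2\to0$.

*Proof:* 1) By (3), $V$ and $B$ are bounded. This gives the stated bounds, and it bounds $q_i-c_i$. Then $\ddot q_i$ is bounded by Properties 1 and 3, and Barbalat's lemma gives $\dot q_i\to0$.

2) Since $B_I\to0$, the oscillations of $q$ and $c$ on $I$ tend to zero, and (C2) gives $e_i\to0$. Averaging over $i$ gives $\bar q-\bar c\to0$, and hence $q_i-c_i-\frac12(q_i-\bar q)\to0$. By Property 2,
$$\frac d{dt}(M_i\dot q_i)=C_i^T\dot q_i-b\dot q_i-k(q_i-c_i)+f_i . \tag{5}$$
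Integrating (5) over $I$ yields (4).

3) Let $z$ collect all the vectors $q_i-a$ and $c_i-a$. Put
$$\alpha_I=\|\dot a\|_{\mathcal L_2(I)},\qquad \beta_I=\sqrt{B_I}+B_I+\alpha_I .$$
All constants below are independent of $I$ and $a$. The oscillation of $z$ on $I$ is $O(\beta_I)$, so $e_i=O(\beta_I)$ throughout $I$ by (C2).

Multiply (5) by a translate of a fixed nonnegative $C^1$ function that has integral one and vanishes at the ends of $I$, and integrate by parts. By Properties 1 and 3, the weighted mean of $f_i-k(q_i-c_i)$ is $O(\sqrt{B_I}+B_I)$. Since $f_i-k(q_i-c_i)$ is linear in $z$, it is $O(\beta_I)$ throughout $I$.

The vectors $f_i-k(q_i-c_i)$ and $2ke_i$ together form the negative gradient of $U+\frac k2|q_\ell-a|^2$, which is a positive definite quadratic form in $z$. Therefore
$$\sup_I|z|=O(\beta_I). \tag{6}$$
With $V_a=V+\frac k2|q_\ell-a|^2$, inequality (3) becomes
$$V_a(t)+B(t)\le V_a(0)+\int_0^tf_\ell^T\dot a\,ds .$$
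By (6), there are constants $\kappa_1,\kappa_2$ such that
$$\int_I|f_\ell||\dot a|\,ds\le\kappa_1\alpha_I\beta_I\le\tfrac12B_I+\kappa_2\alpha_I^2\qquad\text{whenever }\kappa_1\alpha_I\le\tfrac14 .$$
The last condition holds on all but finitely many of the windows $[\nu\Delta,(\nu+1)\Delta]$. Summing over these windows gives $B(\infty)<\infty$. Then (6) gives $z\in\mathcal L_2$ and $z\to0$.

If $V_a(0)=0$ and $\kappa_1\|\dot a\|_2\le\frac14$, the same sum gives $B(\infty)\le2\kappa_2\|\dot a\|_2^2$. The last assertion then follows from (6). ∎

*Remark 1:* Relation (4) gives consensus in free motion. If the external torques converge, it shows that their limits sum to zero, which for two robots is static torque reflection. In part 3, the choice $a(t)=a(0)+u\ln(1+t)$ with $u\ne0$ produces an unbounded displacement with a square-integrable torque. The gain from torque to position is thus infinite, while the gain to velocity is finite. This is infinite manipulability with degree one in the sense of [13].

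## III. Contact Stability of Interactive Systems

We begin with a simple picture. An operator moves the master through one closed stroke, and the slave follows while turning a small generator. If the delay now increases by the length of the stroke, the slave receives the same messages again. It turns the generator again, at no cost to the operator. A nonlinear controller need not return to the same state after a stroke, however, and the two terminations cannot share their energy. The argument below handles both difficulties by compactness.

A *station* is a robot together with its controller. We consider stations of the form
$$\dot x_i=F_i(x_i,r_i,f_i),\qquad y_i=H_i(x_i,f_i), \tag{7}$$
where $F_i$ and $H_i$ are locally Lipschitz, $y_i$ is the transmitted message, and $r_i$ is the received message. The state $x_i$ consists of $q_i$, $\dot q_i$ and any finite number of controller variables. It lies in a closed, forward invariant subset $\mathcal X_i$ of a Euclidean space, so angles and projected parameter estimates are allowed. Neighborhoods are taken relative to these sets. The message $y_i$ does not depend directly on $r_i$, which excludes algebraic loops at zero delay.

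A *teleoperator* consists of two stations connected by
$$r_i(t)=y_j(t-T_i(t)),\qquad \{i,j\}=\{1,2\},\quad T_i\ge0 .$$
Messages before time zero equal their initial values. A *run* is a solution together with its delays and external torques.

*Definition 1:*

1. A system is *contact stable*, from a given initial state and for a given class of channels, if $\dot q_i\to0$ for all $i$ in every run on $[0,\infty)$ with a channel in that class, passive terminations and bounded external torques.
2. A run on $[0,\infty)$ is *perpetual* if its external torques are bounded and there are constants $\rho>0$ and $E$ such that
$$W_i(t)\ge\rho t-E\qquad\text{for every robot } i\text{ and all }t\ge0 .$$

In a perpetual run, each termination is separately passive, and no velocity tends to zero. Such a run rules out contact stability. It also rules out passivity of the controlled system under any positive weighting of its ports.

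*Remark 2:* Any torque history $\phi_i(t)$ from a run with $W_i\ge-E_i$ can be produced by a device that is passive for all motions. Take
$$f_i=\min\{1,\max\{0,\mathcal E_i\}\}\,\phi_i(t),\qquad \dot{\mathcal E}_i=-f_i^T\dot q_i,\qquad \mathcal E_i(0)=E_i+1 .$$
This device is lossless, its storage $\mathcal E_i$ is never negative, and it reproduces the run.

The first two assumptions concern only the teleoperator **without delay**. Each is required for both choices of $(i,j)$ and every initial state in $\mathcal X_1\times\mathcal X_2$.

*Assumption 1 (operability):* Some program $f_i$, with $f_j=0$, produces a solution in which $q_j$ is not constant.

*Assumption 2 (resettability):* Some program $f_i$, with $f_j=0$, brings the state into $\mathcal K$ at some time $t\ge1$, where $\mathcal K$ is a fixed compact set.

Both hold if an operator at either end can guide the two robots to rest at a chosen position while the controller variables settle in a fixed bounded set. The next assumption is an alternative to Assumption 2.

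*Assumption 3 (bounded messages and bounded untouched motion):* Each $H_i$ takes values in a compact set $\mathcal Y_i$. There are compact sets $\mathcal K_i\subset\mathcal X_i$ with the following property. For every compact $S\subset\mathcal X_i$ there is a time $t_S$ such that, for $x_i(0)\in S$, $f_i=0$ and any measurable $r_i$ with values in $\mathcal Y_j$, the solution of (7) exists on $[0,\infty)$ and lies in $\mathcal K_i$ for $t\ge t_S$.

*Lemma 3:* Suppose that Assumption 1 holds together with Assumption 2 or 3. Let $X_l\subset\mathcal X_l$, $l=1,2$, be compact sets. Then there are constants $P,w,\bar w,\delta>0$ and, for every $x\in X_1\times X_2$ and each $j$, a delay-free run on $[0,P]$ from $x$, called the *task for $j$*, with the following properties.

1. In each task, each robot delivers work at least $-\bar w$.
2. Let station $j$ alone start within distance $\delta$ of $x_j$, and give it the signals $r_j$ and $f_j$ of the task for $j$. Then its solution exists on $[0,P]$ and it delivers work at least $w$. We call this a *replay*.
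3. The states and external torques of all tasks and replays lie in one compact set.

Under Assumption 2, if $X_1$ and $X_2$ contain certain fixed compact sets, one can also require that every task and replay leave each participating station $l$ in $X_l$.

*Proof:* First suppose that Assumption 2 holds.

*Step 1: a common return time.* This step adapts a standard argument for dissipative systems [24]. Let $\mathcal K'$ be the closed $1$-neighborhood of $\mathcal K$. Ending at distance less than one from $\mathcal K$ is an open property. By Lemma 1, finitely many programs of operator $i$, each lasting at least one time unit, return all points of $\mathcal K'$ to $\mathcal K'$. Their solutions lie in a compact set $\mathcal K^*$, which we take to be the same for both operators. By concatenation, either operator alone can keep the state in $\mathcal K^*$ forever, starting anywhere in $\mathcal K'$.

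By Lemma 1 again, all points of a compact set $S$ can be brought into $\mathcal K'$ within a common time $t'_S$. Thus either operator can place the state in $\mathcal K^*$ at any prescribed time $t\ge t'_S$.

*Step 2: motion gives work.* By Assumption 1 and Lemma 1, from any point of $X_1\times X_2$ either operator can move the other robot within a common time $t_1$, ending in a common compact set $S$. Put $P=t_1+t'_S$. For each $x$ and $j$, we obtain a run on $[0,P]$ that has $f_j=0$, ends in $\mathcal K^*$, and has $v:=\dot q_j\not\equiv0$.

Keep $f_i$, and replace $f_j$ by the program $-\epsilon v(t)$. As $\epsilon\downarrow0$, the solution converges uniformly to the previous one, so
$$\frac{W_j(P)}{\epsilon}\to\int_0^P|v|^2dt>0 .$$
For small $\epsilon$, the run therefore has $W_j(P)>0$ and ends at distance less than one from $\mathcal K^*$. This property is open. Apply Lemma 1, and let the resulting runs be the tasks. Work depends continuously on the initial state on each of the finitely many compact pieces. Hence there are $w,\bar w>0$ such that $W_j(P)\ge2w$ in every task for $j$, and part 1 holds.

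*Step 3: replays.* The signals of all tasks range over a compact set. Let $\Lambda$ be a Lipschitz constant of $F_1,F_2$ on its $1$-neighborhood, and let $\bar f$ bound the external torques. Choose $\delta>0$ so that
$$\delta e^{\Lambda P}<\min\{1,\ w/(P\bar f)\}.$$
By Gronwall's inequality, a replay stays within $\delta e^{\Lambda P}$ of the corresponding solution in the task. Its work differs by at most $w$. This proves parts 2 and 3. The final assertion holds whenever $X_l$ contains the closed $2$-neighborhood of the projection of $\mathcal K^*$ on $\mathcal X_l$.

Under Assumption 3, omit Step 1 and all requirements on the final state. Take $P=t_1$ and extend the programs by zero torque, which cannot cause finite escape by Assumption 3. The rest is unchanged. ∎

## IV. Bilateral Teleoperation With Time-Varying Delay

### A. Arbitrary Bounded Delay

*Theorem 1:* Let a teleoperator of the form (7) satisfy Assumptions 1 and 2, and fix any initial state.

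1. There is a perpetual run with bounded, piecewise constant delays. In particular, the teleoperator is not contact stable for all bounded delays.
2. Suppose also that there is no force sensing, that is, $f_i$ enters (7) only as the additive torque in (1). Then there is a run with bounded, piecewise constant delays and passive terminations in which $\limsup_{t\to\infty}|\dot q_i(t)|=\infty$ for both robots.

*Proof:* 1) Apply Lemma 3 with sets $X_l$ that contain the initial states and are large enough for its final assertion. Partition each $X_l$ into finitely many *cells* of diameter at most $\delta$. Let $N$ be the total number of cells of the two stations, and choose an integer $L$ with
$$(L-N)w-N\bar w\ge w . \tag{8}$$

Divide time into *blocks* of length $P$, and group them into *epochs* of $L$ blocks. At the beginning of each epoch, declare every cell unmarked. At the beginning of each block, proceed as follows.

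* *Live block.* If some station $j$ lies in an unmarked cell, set both delays to zero and run the task for $j$ from the present state. Mark that cell with the starting time of this block.
* *Replay block.* Otherwise both stations lie in marked cells. For each $j$, set $T_j$ equal to the starting time of this block minus the mark of the cell of station $j$. Apply to robot $j$ the torque that it received in the marked block.

In a replay block, station $j$ receives exactly the messages that it received in its marked block. It starts in the same cell as it did then. It therefore performs a replay, and both robots deliver work at least $w$.

Every block ends in $X_1\times X_2$, so the construction continues forever. Marks refer only to the present epoch, so the delays are less than $LP$.

Each live block marks a new cell. An epoch thus has at most $N$ live blocks, and by (8) each robot delivers work at least $w$ per epoch. The instantaneous power is bounded by part 3 of Lemma 3. Hence the run is perpetual, with $\rho=w/(LP)$.

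2) Fix $R>0$ and a state in $X_1\times X_2$. With zero delay, prescribe constant accelerations that bring both speeds to $R+1$ in a time $\eta\le1$. The positions and velocities stay in a bounded set independent of $\eta$. The controller variables obey a differential equation driven only by these signals, so they exist on $[0,\eta]$ when $\eta$ is small. Equation (1) defines the required external torques. Afterwards, Assumption 2 returns the state to $\mathcal K$.

It is an open property that both speeds exceed $R$ at some time and that the state ends at distance less than one from $\mathcal K$. Such a final state lies in $X_1\times X_2$. By Lemma 1, this maneuver can be performed from every point of $X_1\times X_2$ with $\int|f_i^T\dot q_i|\,dt\le\bar w_R$, for a constant $\bar w_R$.

For $R=1,2,\dots$ in turn, run one or more epochs until both $W_i$ exceed $\bar w_R$, and then perform the maneuver. Each $W_i$ is nonnegative during the maneuvers and at the ends of the epochs, and it is uniformly bounded below inside the epochs. The terminations are therefore passive, and both speeds are unbounded. ∎

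We now apply the theorem to the controller of [13]. With $s_i=\dot q_i-z_i$ and the message $\xi_i=\dot q_i+\alpha q_i$, this controller is
$$\dot z_i=-\alpha\dot q_i+\lambda_{\mathcal M}s_i-\lambda(\xi_i-r_i),\qquad \tau_i=-Ks_i+Y_i\hat\vartheta_i,\qquad \dot{\hat\vartheta}_i=-\Gamma_iY_i^Ts_i . \tag{9}$$
Here $\alpha,\lambda,\lambda_{\mathcal M}>0$, the matrices $K,\Gamma_i$ are positive definite, and the regressor satisfies $Y_i\vartheta_i=M_i\dot z_i+C_iz_i+g_i$ for the true parameter $\vartheta_i$.

*Corollary 1:* Suppose that $\hat\vartheta_i$ in (9) is either fixed at $\vartheta_i$ or kept in a compact convex set containing $\vartheta_i$ by a standard Lipschitz projection [25]. Then both conclusions of Theorem 1 hold, for every choice of the gains.

*Proof:* With zero delay and $f_j=0$, let operator $i$ bring $q_i$ to a constant $a$ and hold it there. The function
$$\tfrac12s_j^TM_js_j+\tfrac12(\hat\vartheta_j-\vartheta_j)^T\Gamma_j^{-1}(\hat\vartheta_j-\vartheta_j)$$
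has derivative at most $-s_j^TKs_j$, an inequality that the projection preserves. Thus $s_j\in\mathcal L_2\cap\mathcal L_\infty$. The variables $q_j,z_j,z_i$ obey linear equations driven by $s_j$ and the prescribed motion, so they do not escape. Once $q_i=a$, the vector $\zeta=\xi_j-s_j-\alpha a$ satisfies
$$\dot\zeta=-\lambda\zeta+(\lambda_{\mathcal M}-\lambda)s_j,\qquad \dot q_j=-\alpha(q_j-a)+\zeta+s_j,\qquad \dot z_i=-\lambda_{\mathcal M}z_i+\lambda(\zeta+s_j).$$
Hence $\zeta$, $q_j-a$, $z_i$ and $z_j$ tend to zero, and $\liminf|\dot q_j|=0$. Taking $a\ne q_j(0)$ gives Assumption 1, and taking $a=0$ gives Assumption 2. The controller uses no force sensing. ∎

*Remark 3:* Theorem 1 explains how existing passive schemes avoid the obstruction. An accumulated energy or an unbounded packet number cannot be returned to a fixed compact set, so it violates Assumption 2. A local energy reserve that immobilizes its robot when empty violates Assumption 1. The theorem is a worst-case statement: the delay bound $LP$ may be large, and the delays and terminations are tailored to the controller.

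### B. Delay Rate Greater Than One

The delays in Theorem 1 jump. We next show that it is enough for the *reading time* $p_i(t)=t-T_i(t)$ to move backward arbitrarily slowly.

*Theorem 2:* Let a teleoperator of the form (7) satisfy Assumptions 1 and 3. For every initial state and every $\varepsilon>0$, there is a perpetual run whose delays are bounded, Lipschitz, and satisfy $\dot T_i\le1+\varepsilon$ almost everywhere.

*Proof:* Apply Lemma 3 with $X_l$ equal to the closed $1$-neighborhood of $\mathcal K_l$. The initial state and the final states of all tasks and replays lie in a compact set. Let $t_*\ge1$ be a time given by Assumption 3 for this set, valid for both stations.

Since the messages are bounded, there is $\eta>0$ such that an untouched station starting in $\mathcal K_l$ moves by at most $\min\{1,\delta/3\}$ in time $\eta$. Partition $\mathcal K_1$ and $\mathcal K_2$ into a total of $N$ cells of diameter at most $\delta/3$, and choose $L$ by (8).

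Start with $p_1(0)=p_2(0)=0$. We again use epochs of $L$ blocks and erase all marks at the beginning of each epoch. In an epoch that begins at $t_0$, a block that begins at $t$ has three stages.

1. *Rewind.* Apply no external torque for a time $t_*+(t-t_0)/\varepsilon$, and move both reading times linearly to $t_0$. At the end, each $x_l$ lies in $\mathcal K_l$. If some station $j$ is then in an unmarked cell, the block is live for $j$. Otherwise it is a replay block.
2. *Cue.* Apply no external torque for a time $\eta$. In a live block, move both reading times linearly to the end time of this stage, and mark the cell just found with that time. In a replay block, move each $p_l$ linearly to the mark of the cell found for station $l$.
3. *Play.* For a time $P$, let both reading times advance at unit speed. In a live block, run the task for $j$ from the present state. In a replay block, apply to each robot its recorded torque.

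In the first stage, $\dot p_l\ge-\varepsilon$, because $p_l(t)\le t$. In the other stages, $\dot p_l\ge0$. No reading time exceeds the current time, since this is true at both ends of each linear piece. Thus $T_l\ge0$ and $\dot T_l\le1+\varepsilon$.

Every play stage starts in $X_1\times X_2$. In a replay block, each station starts it within $\delta/3+\delta/3+\delta/3$ of the state from which it began the recorded task. Lemma 3 therefore applies. No work is exchanged in the first two stages, so each robot again delivers at least $w$ per epoch.

The time $A_\nu$ taken by the first $\nu$ blocks of an epoch satisfies
$$A_0=0,\qquad A_{\nu+1}=(1+1/\varepsilon)A_\nu+t_*+\eta+P .$$
Every epoch thus has the same finite length $A_L$. A reading time never precedes the beginning of the previous epoch, so $T_l\le2A_L$. The lengths of the stages are bounded below, so the delays are Lipschitz. The run is perpetual with $\rho=w/A_L$. ∎

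### C. Order-Preserving Delay

A delay is *order preserving* if its reading time is nondecreasing. For a Lipschitz delay, this means $\dot T_i\le1$. Discontinuous reading times are also allowed, such as those obtained by holding the last of a sequence of packets delivered in order with losses.

The idea is to let only one anchor move at a time, and only when the other anchor is known exactly. Let $Q\subset\mathbb R^m$ be a closed convex set with more than one point, and let $\Pi$ be the Euclidean projection onto $Q$. Let $\gamma_1\ge0$ be a smooth $2\pi$-periodic function that is positive exactly on $(0,\pi/2)+2\pi\mathbb Z$, and put $\gamma_2(\theta)=\gamma_1(\theta-\pi)$.

Station $i$ transmits its anchor $c_i\in Q$ and a phase $\theta_i$ on the circle. It receives the delayed values $\hat c_j$ and $\hat\theta_j$. Its controller is (2) together with
$$\dot\theta_i=\omega\big[1+\sin(\hat\theta_j-\theta_i)\big], \tag{10}$$
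$$\dot c_i=\dot\theta_i\,\gamma_i(\theta_i)\left[\Pi\!\left(\frac{2q_i+c_i+\hat c_j}{4}\right)-c_i\right], \tag{11}$$
where $\omega>0$ is arbitrary. Equation (10) describes Kuramoto oscillators [26] whose coupling strength equals their natural frequency.

*Theorem 3:* Consider two robots under (2), (10) and (11), with $\theta_1(0)=\theta_2(0)$, $c_i(0)\in Q$, and order-preserving delays.

1. Condition (C1) holds, even for unbounded delays. The teleoperator is therefore passive and contact stable.
2. If the delays are bounded, then $q_1-q_2\to0$ in free motion.
3. If the delays are bounded and $Q=\mathbb R^m$, then (C2) also holds. The teleoperator then has static torque reflection with stiffness $k/4$, and it is infinitely manipulable with degree one from either end.

*Proof:* 1) Equation (11) keeps $c_i$ in $Q$ by convexity. Lift the phases to real-valued functions with equal initial values. They are nondecreasing, and so are the received phases, because order is preserved. We claim that
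$$\theta_i(t)\le\hat\theta_j(t)+\pi/2 . \tag{12}$$

Put $\chi=\theta_i-\hat\theta_j-\pi/2$. Then $\chi(0)<0$ and $\dot\theta_i=\omega(1-\cos\chi)\le\omega|\chi|$. Since $\hat\theta_j$ is nondecreasing,
$$\chi(t)\le\chi(s)+\omega\int_s^t|\chi|\,d\sigma\qquad(s\le t).$$
Suppose that $\chi(t_1)>0$, and let $s_*=\sup\{s\le t_1:\chi(s)\le0\}$. Letting $s$ approach $s_*$ through points with $\chi(s)\le0$ gives $\chi(t)\le\omega\int_{s_*}^t\chi\,d\sigma$ on $[s_*,t_1]$. Gronwall's inequality gives $\chi(t_1)\le0$, a contradiction. This proves (12).

Applying (12) at both stations and using monotonicity, we obtain
$$\theta_i(t)-\pi/2\le\theta_j(s)\le\theta_i(t)+\pi/2\qquad\text{for } p_i(t)\le s\le t . \tag{13}$$
If $\gamma_1(\theta_1(t))>0$, then by (13) the phase $\theta_2(s)$ stays in a single interval $(-\pi/2,\pi)+2\pi\nu$, on which $\gamma_2$ vanishes. So $c_2$ has not changed since the received message was sent, and $\hat c_2(t)=c_2(t)$. The same holds with the stations exchanged. The delayed anchor thus disappears from (11):
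$$\dot c_i=\dot\theta_i\gamma_i(\theta_i)\,d_i,\qquad d_i=\Pi\!\left(\frac{q_i+\bar c}2\right)-c_i .$$
Since $c_i\in Q$, the projection inequality gives $e_i^Td_i\ge|d_i|^2$. Therefore
$$\dot V\le f^T\dot q-b|\dot q|^2-2k\sum_i\dot\theta_i\gamma_i(\theta_i)|d_i|^2 .$$
This is (C1), with $\dot D=2k\sum_i\dot\theta_i\gamma_i|d_i|^2$. Contact stability follows from Lemma 2.

2) Let $T_i\le\bar T$, and put $\theta_{\min}=\min\{\theta_1,\theta_2\}$. For $s\ge t+\bar T$, we have $\hat\theta_j(s)\ge\theta_{\min}(t)$. As long as $\theta_i(s)\le\theta_{\min}(t)+\pi/6$, this and (13) place the argument of the sine in $[-\pi/6,\pi/2]$, so that $\dot\theta_i\ge\omega/2$. Hence $\theta_{\min}$ gains at least $\pi/6$ in every interval of length $\bar T+\pi/(3\omega)$.

The phases differ by at most $\pi/2$. Each therefore makes a full turn in every window $I$ of length
$$\Delta=15\big(\bar T+\pi/(3\omega)\big).$$
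Thus $\int_I\dot\theta_i\gamma_i\,dt$ lies between two positive constants. By the Cauchy–Schwarz inequality and the definition of $D$,
$$\int_I|\dot c_i|\,dt=O(\sqrt{D_I}),\qquad \inf_I|d_i|=O(\sqrt{D_I}). \tag{14}$$

In free motion, $\dot q\to0$ and $D_I\to0$, so (14) gives $d_i\to0$. Integrating (5) over $I$ gives $q_i-c_i\to0$. Since $(c_i+\bar c)/2\in Q$, it follows that $d_i-(\bar c-c_i)/2\to0$. Hence $c_1-c_2\to0$ and $q_1-q_2\to0$.

3) If $Q=\mathbb R^m$, then $d_i=e_i$, and (14) is (C2). Apply Lemma 2 and Remark 1. ∎

*Corollary 2 (exact threshold):* Fix two robots with Properties 1–3 and a number $\mu\ge0$. The following statements are equivalent.

* Some teleoperator of the form (7) for these robots satisfies Assumptions 1 and 3 and is contact stable, from some initial state, for all bounded Lipschitz delays with $\dot T_i\le\mu$.
* $\mu\le1$.

*Proof:* Theorem 2 excludes $\mu>1$. For $\mu\le1$, take the controller of Theorem 3 with compact $Q$. It has the form (7) on $\mathcal X_i=\mathbb R^{2m}\times Q\times S^1$. It remains to check the two assumptions.

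*Assumption 1.* With zero delay and any initial phases, $\dot\theta_1+\dot\theta_2=2\omega$ and $\theta_1-\theta_2$ stays bounded, so both phases tend to infinity. Put $q^*=q_j(0)$. Let operator $i$ bring $q_i$ to a point $a\in Q$ with $a\ne q^*$ and hold it there.

Suppose that $q_j\equiv q^*$. Then (1) and (2) force $c_j\equiv q^*$, so $q^*\in Q$. Once $q_i=a$, the projections in (11) act as the identity, and $c_i\to(2a+q^*)/3\ne q^*$. Then $\dot c_j=\dot\theta_j\gamma_j(\theta_j)(c_i-q^*)/4$ cannot vanish identically, a contradiction.

*Assumption 3.* The messages and controller variables lie in the compact set $Q\times S^1$. For an untouched robot, we use a cross-term argument of the kind familiar for PD control (cf. [27]). Omit the index, and put
$$Z=\tfrac12\dot q^TM\dot q+\tfrac k2|q|^2+\epsilon_0\frac{q^TM\dot q}{\sqrt{1+|q|^2}},\qquad \epsilon_0=\frac{b}{2(m_1+k_c)} .$$
This function has compact sublevel sets. By (5) and Properties 1–3, for any anchor motion in $Q$,
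$$\dot Z\le-\tfrac b4|\dot q|^2-\epsilon_0k|q|+\kappa,$$
where $\kappa$ does not depend on that motion. So $\dot Z\le-1$ outside a fixed sublevel set, which gives Assumption 3. ∎

*Remark 4:* The rate condition in [4], [5] arises from the energy balance of one particular channel model, and [13] shows that it is unnecessary in free motion. Corollary 2 shows that in contact the value one is a limit for the entire class. It is attained without knowledge of the delay, its bound, its rate, or the inertia matrices.

## V. Contact Stability of Networked Lagrangian Systems

We now consider $n\ge2$ robots on a piecewise constant directed graph. While the edge from $j$ to $i$ is present, station $i$ receives $y_j(t-T_{ij}(t))$, where $T_{ij}\ge0$ is piecewise continuous. The graph is *uniformly jointly strongly connected* if, for some $T_c>0$, its union over every interval of length $T_c$ is strongly connected.

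### A. Identical Robots With Switching Topology

Suppose that all stations are identical, and that a station with exactly one incoming edge obeys (7) with the message on that edge. We assume nothing about how several incoming messages are combined. Here a message can be used many times without any delay, because many stations can listen to it at once.

*Theorem 4:* Suppose that a pair of these stations satisfies Assumptions 1 and 2, and let $X^0$ be a compact set of station states. Then there are $n_0$ and $P>0$ such that, for every $n\ge n_0$ and all initial states in $X^0$, the network has a perpetual run with zero delays. Its graph switches only at multiples of $P$, is uniformly jointly strongly connected, and gives every station exactly one incoming edge.

*Proof:* Apply Lemma 3 with $X_1=X_2=X\supset X^0$ large enough for its final assertion. Partition $X$ into $N$ cells of diameter at most $\delta$. Let $n\ge2N$ satisfy $(n-N)w>N\bar w$. Read station indices modulo $n$.

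In the $\nu$th block of length $P$, call the stations $\nu-N+1,\dots,\nu$ *drivers*. Split the other $n-N$ stations into exactly $N$ nonempty groups, such that the present states in each group lie in one cell. This is possible by grouping them by cell and then subdividing. Choose a representative of each group, and assign a different driver to each group. Make these choices so that station $\nu+1$ is a representative and its driver is station $\nu$.

Connect each driver and its representative in both directions, and let them run the task for the representative. Every other member of the group listens to the same driver and receives the same external torque as the representative. It thus performs a replay.

By Lemma 3, all stations end the block in $X$. Each driver delivers work at least $-\bar w$, and every other robot delivers at least $w$. In any $n$ consecutive blocks, each station is a driver exactly $N$ times, so it delivers at least $(n-N)w-N\bar w>0$. The instantaneous power is bounded, and the run is therefore perpetual.

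The union of the graphs over any $n$ consecutive blocks contains both edges between $\nu$ and $\nu+1$ for every $\nu$. It is thus strongly connected. ∎

By the proof of Corollary 1, Theorem 4 applies to the network controller of [13] for identical robots with equal gains and edge weights, and with known or projected parameters.

### B. Labeled Robots With Switching Topology and Communication Delays

Theorems 1 and 4 suggest that messages should identify both a moment and a robot. One integer can serve both purposes. The resulting controller is hybrid and has an unbounded counter, so it lies outside the class considered above.

Each station knows $n$ and its own label $i\in\{1,\dots,n\}$, and applies (2). It stores and broadcasts a *token* $(\nu,\sigma)\in\mathbb N\times\mathbb R^m$. Initially, all anchors equal a common value $c^0$ and all tokens equal $(1,c^0)$. A station replaces its token whenever it receives one with a larger counter.

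When station $i$ first stores a token with $\nu\equiv i\pmod n$, it waits a fixed time $t_w>0$ and then performs the update
$$c_i^+=\frac{q_i+\sigma}{2},\qquad (\nu,\sigma)^+=\left(\nu+1,\ \sigma+\frac{c_i^+-c_i}{n}\right). \tag{15}$$
The anchors are right continuous and constant between updates.

*Theorem 5:* Consider $n$ robots with Properties 1–3, not necessarily identical, under (2) and (15).

1. For arbitrary graphs and delays, (C1) holds. The network is passive at all $n$ ports and is contact stable.
2. If the graph is uniformly jointly strongly connected and the delays are bounded, then (C2) also holds. The network then reaches consensus in free motion, satisfies the torque law (4) under passive terminations with bounded torques, and is infinitely manipulable with degree one from every robot.

The delays need not preserve order, and the controller uses neither a delay bound nor $T_c$.

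*Proof:* 1) Stored counters never decrease. By induction, the token with counter $\nu+1$ is created at most once, by station $\nu$ modulo $n$, and at least $t_w$ after the creation of token $\nu$. No anchor changes between these two creations. It follows from (15) that the value $\sigma$ used in each update equals the current average $\bar c$. The jump of $c_i$ is therefore the value of $e_i$ just before the update.

With $\bar c$ frozen, this jump lowers $U$ by exactly $k|e_i|^2$. Replacing the frozen value by the new average cannot increase $U$, because the average minimizes the sum of squared distances. Between updates, $\dot V=f^T\dot q-b|\dot q|^2$. Hence (C1) holds, with $D(t)$ equal to $k$ times the sum of the squared jumps up to time $t$.

2) Let the delays be at most $\bar T$. Suppose that at time $t$ a nonempty proper subset of the stations stores counters at least $\nu$. During $[t+\bar T,t+\bar T+T_c]$, some edge leaves this subset. The message received on that edge was sent no earlier than $t$, so the subset grows. Consecutive updates are therefore at most
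$$G=(n-1)(\bar T+T_c)+t_w$$
apart.

Put $\Delta=nG$. Every station updates in every interval $(t,t+\Delta]$, so $\inf_I|e_i|\le\sqrt{D_I/k}$ on $I=[t,t+\Delta]$. This interval contains at most $1+\Delta/t_w$ updates. By the Cauchy–Schwarz inequality, the oscillation of $c$ on $I$ is at most $\sqrt{(1+\Delta/t_w)D_I/k}$. This proves (C2), and Lemma 2 and Remark 1 give the remaining claims. ∎

## VI. Conclusion

Delay independence in free motion and delay independence in contact are different problems. A finite-dimensional, time-invariant, locally Lipschitz teleoperator that can be operated and reset from both ends can always be made to supply unlimited work under some bounded delay. For operable teleoperators with bounded messages and ultimately bounded untouched motion, contact stability is achievable exactly when the delay rate is limited to one. Broadcasting among sufficiently many identical, operable and resettable stations causes the same failure without delay. Order preservation for two robots, or labels and a counter for a network, make passivity compatible with synchronization, torque reflection and infinite manipulability.

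Our constructions assume exact gravity compensation, noiseless messages and the stated initialization, and their speed of convergence depends on the actual delay. The impossibility theorems do not cover discontinuous, infinite-dimensional or general time-varying controllers, and they do not determine the smallest destabilizing delay for a given design.
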